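# Do Rounded Beliefs Reach the Goal? An Exact Threshold for Grid-Based POMDP Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A grid-based planner for Stochastic Shortest-Path problems in belief space returns a finite graph whose nodes are rounded beliefs. We determine when this graph reaches the goal on the real system. A small mesh is not enough in any metric: on one five-state problem, arbitrarily fine grids give graphs of infinite expected cost. What matters is the largest fraction δ by which the grid rounds a probability down. For every grid, the goal is guaranteed when the computed costs are below 1/δ, and this threshold is exact. We derive bounds on the real cost, identify the smallest safe grids with coverings by simplices, and show that random rounding needs far fewer points.

## 1. Introduction

An agent that cannot observe the state of its environment acts on a belief, which is a probability distribution over states. Partially Observable Markov Decision Processes (POMDPs) describe how beliefs should be updated and used. Since there are infinitely many beliefs, many algorithms round them to a finite grid and solve the finite problem that results.

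Bonet (n.d.) calls such an algorithm *robust in the strong sense* if its value error vanishes with the mesh, wherever the grid points lie. For discounted problems with preconditions, he shows that the usual metrics fail this test and that a support-separating metric ρ passes it. For undiscounted goal-directed problems he uses another discretization, which adds one to every rounded count in order to preserve supports, and he leaves its error unbounded. His planner outputs a graph with a control at each rounded belief and an edge for each observation.

We ask what happens when that graph is executed. The planner assumes at every step that the state is distributed according to the rounded belief. The real state is unaffected by rounding. If each rounding cancels the latest evidence for the true state, the graph can repeat a useless control forever while predicting a quick success. Accurate values do not exclude this.

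Our main result gives, for every grid, the exact range of costs over which this cannot happen. It depends on a single asymmetric quantity, and no metric can replace that quantity. A consequence is that Bonet's added one makes his graphs safe and asymptotically optimal, whereas rounding to the nearest positive count fails at arbitrarily high resolution. We also determine the price of safety. On n states, a grid that handles all problems with optimal costs up to D needs on the order of Dⁿ⁻¹ points. With random rounding, the square root of this number gives near-optimal cost, and a number independent of D guarantees the goal.

The paper is organized as follows. Section 2 gives the definitions and reviews earlier work. Section 3 proves the threshold and the negative results. Section 4 treats the size of grids, and Section 5 treats random rounding. Section 6 concludes.

## 2. Preliminaries

### 2.1 Stochastic Shortest-Path Problems in Belief Space

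A *problem* has states $1,\dots,n$, with $n\ge2$, and an absorbing cost-free goal $t$. It has finite control sets $U(i)$, transition probabilities $p(i,u,j)$, finitely many observations with probabilities $p(j,u,o)$, and costs $1\le g(i,u)\le c$. As in Patek (2001), arrival at the goal produces an observation of its own.

Let $B$ be the set of distributions on the non-goal states, written as row vectors. A control is applicable at $x\in B$ if it is applicable throughout the support of $x$. For a non-goal observation $o$, put $M_{u,o}(i,j)=p(i,u,j)p(j,u,o)$. The probability $p(x,u,o)$ of $o$ and the posterior $x_u^o$ are given by

$$p(x,u,o)\,x_u^o=xM_{u,o}.$$

We write $\tau$ for the number of steps to the goal, $J^*$ for the optimal expected total cost, and $D=\sup_xJ^*(x)$. We assume $D<\infty$. This holds whenever the goal can be reached with probability one from every belief (Chatterjee, Chmelík, Gupta, & Kanodia, 2016). Since costs are nonnegative and control sets are finite, an optimal stationary policy exists (Bertsekas, 1995).

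### 2.2 Grid-Based Algorithms

A *grid* is a finite set $G\subset B$ of *nodes* with a projection $\eta:B\to G$ that preserves supports. We do not require $\eta$ to fix the nodes.

In the *discretized problem*, control $u$ at node $y$ costs $\sum_iy(i)g(i,u)$. It leads to $\eta(y_u^o)$ with probability $p(y,u,o)$, and to the goal with the remaining probability. Because supports are preserved, the goal is reachable from every node, so the optimal cost $\tilde J$ is finite. Probabilities and expectations in this problem are written $\tilde P$ and $\tilde E$.

A *policy graph* is an optimal deterministic stationary policy $\mu$ of the discretized problem. To execute it from $x$, draw the real state from $x$ and start at node $\eta(x)$. At node $y$, apply $u=\mu(y)$, receive $o$ from the real system, and move to $\eta(y_u^o)$. The real state always lies in the support of the node, so the execution is well defined. Let $C(x)$ be its expected cost. The graph is *proper* if it reaches the goal with probability one from every $x$.

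Convergence of grid methods is known for discounted problems (Lovejoy, 1991; Saldi, Yüksel, & Linder, 2017) and, under regularity assumptions, for average cost (Yu & Bertsekas, 2004). Boyen and Koller (1998) and McAllester and Singh (1999) bound the drift of repeatedly simplified beliefs. Such bounds leave room for a small probability of never terminating, and hence for infinite total cost.

For goal-directed problems, RTDP-Bel rounds beliefs upward to access its value table but keeps the exact belief (Bonet & Geffner, 2009). Horák, Bošanský, and Chatterjee (2018) show that it need not converge at a given resolution. They and Chatterjee et al. (2016) give convergent algorithms that do not round beliefs. None of these works characterizes the grids whose graphs can be executed safely. We use the following criterion.

**Definition 1 (Safe Horizon)** *The safe horizon of a grid is the supremum of the numbers $H$ such that, in every problem with $\tilde J\le H$, every policy graph is proper.*

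Our aim is to compute the safe horizon of an arbitrary grid.

## 3. Basic Mathematical Results

Define the *deficit* of a belief and of the grid by

$$\delta(x)=\max_{i:\,x(i)>0}\Big(1-\frac{\eta(x)(i)}{x(i)}\Big),\qquad \delta=\sup_{x\in B}\delta(x).$$

Thus $\delta$ is the least number such that $\eta(x)\ge(1-\delta)x$ coordinatewise for all $x$. Since $G$ is finite and supports are preserved, $0<\delta<1$.

The ratio $1-\delta(x)$ is the efficiency bound used by Pukelsheim and Rieder (1992) for rounding experimental designs. The next lemma iterates it, as in the analysis of fixed-share prediction (Herbster & Warmuth, 1998). Belief clipping uses a one-sided comparison in the opposite direction (Bork, Katoen, & Quatmann, 2022).

**Lemma 1** *Let $h=(u_0,o_0,\dots,u_{k-1},o_{k-1})$ be a possible non-goal history from $x$, and let $y_0=\eta(x),\dots,y_k$ be its nodes. Then*

$$\Big(\prod_{l<k}p(y_l,u_l,o_l)\Big)\,y_k\;\ge\;(1-\delta)^{k+1}\,xM_{u_0,o_0}\cdots M_{u_{k-1},o_{k-1}}.$$

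*Proof:* We have $y_0\ge(1-\delta)x$ and $p(y,u,o)\,\eta(y_u^o)\ge(1-\delta)\,yM_{u,o}$. The matrices are nonnegative, so induction applies. □

We can now state the main result.

**Theorem 2** *The safe horizon of every grid is exactly $1/\delta$. More precisely, let $H>1$.*

*(i) In every problem with $\tilde J\le H$, every policy graph executed from $x$ satisfies*

$$P(\tau>k)\le\frac{\tilde J(\eta(x))}{1-\delta}\Big(\frac{1-1/H}{1-\delta}\Big)^k .$$

*If $\delta H<1$, the graph is proper and*

$$C(x)\le\frac{\tilde J(\eta(x))}{1-\delta H}.$$

*(ii) Let $\delta(x)>0$ and $\theta=\min\{1,(1-1/H)/(1-\delta(x))\}$. There is a problem with two controls, unit costs, no preconditions and $D=\max\tilde J=H$, in which some policy graph executed from $x$ has $P(\tau>k)\ge a\theta^k$ for all $k$ and a constant $a>0$. If $\delta(x)H>1$, every policy graph of this problem has $C(x)=\infty$.*

**Remarks:** Letting $\delta(x)$ approach $\delta$ shows that the decay rate in (i) is also exact for every grid. The threshold does not involve the number of states or the smallest transition probability. In (i), the bound $\tilde J\le H$ is needed only at the nodes reachable from $\eta(x)$, so the conclusions about the run from $x$ also hold for partial policies.

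*Proof of Theorem 2:* For (i), run the graph in the discretized problem from $\eta(x)$. Put $W_k=\tilde E[\tilde J(y_k);\tau>k]$, and let $c_k$ be the expected cost of step $k$. Bellman's equation and $g\ge1$ give

$$c_k=W_k-W_{k+1}\ge\tilde P(\tau>k)\ge W_k/H .$$

Hence

$$\tilde P(\tau>k)\le c_k\le W_k\le W_0(1-1/H)^k. \tag{1}$$

The graph chooses the same controls after the same observations in both systems. By Lemma 1, the real expected cost of step $k$ is therefore at most $\beta^{k+1}c_k$, where $\beta=1/(1-\delta)$. This cost is at least $P(\tau>k)$, which proves the tail bound.

If $\delta H<1$, then $A=\sum_k\beta^kc_k$ is finite by (1). Summation by parts gives

$$A=(1-\delta)W_0+\delta\sum_{k\ge0}\beta^kW_k\le(1-\delta)W_0+\delta HA .$$

Therefore $C(x)\le\beta A\le W_0/(1-\delta H)$.

For (ii), let $y=\eta(x)$ and let $i$ attain the maximum in $\delta(x)$. The problem has one non-goal observation and two controls.

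- `try` leaves state $j$ unchanged with probability $f_j$ and otherwise reaches the goal. Here $f_j=\theta(1-\delta(x))\,x(j)/y(j)$ on the support of $x$, and $f_j=0$ elsewhere. Note that $f_j\le f_i=\theta\le 1$.
- `quit` reaches the goal with probability $1/H$ and otherwise moves to $i$.

Repeating `quit` costs $H$ from any belief, in both the real and the discretized problem. The point mass at $i$ is a node, and both controls return to it on failure. Neither succeeds there with probability above $1/H$, since $\theta\ge1-1/H$. Its value is thus $H$, and $D=\max\tilde J=H$.

At node $y$, `quit` has value $1+(1-1/H)H=H$. Control `try` fails with probability $\theta(1-\delta(x))=1-\max\{\delta(x),1/H\}$. Its posterior is then exactly $x$, which is rounded back to $y$. Repeating it costs $\min\{1/\delta(x),H\}$. So `try` is optimal at $y$, and it is the only optimal control if $\delta(x)H>1$.

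A graph that applies `try` at $y$ stays there until it reaches the goal. With probability $x(i)$ the real state is $i$, so $P(\tau>k)\ge x(i)\theta^k$. Finally, $\delta(x)H>1$ implies $\theta=1$. □

Theorem 2 is stated in terms of the costs that the planner computes. The next lemma relates them to the original problem.

**Lemma 3** *Suppose that the deficit is at most $\delta$ and that $8cD\delta\le1$. Put $\lambda=\log_2(1/(D\delta))$. Then $\tilde J\le4D$, and*

$$\tilde J(\eta(x))\le(1+7cD\delta\lambda)\,J^*(x)\quad\text{for all }x\in B.$$

*Proof:* Let $H=\max\tilde J$. Let $\pi$ be an optimal stationary policy of the POMDP started at $x$, viewed as a function of the observations received. Since supports agree, $\pi$ can be run in the discretized problem from $\eta(x)$, or from $x$ itself if $x\in G$.

For each belief $z$, write $\eta(z)=(1-\delta)z+\delta z'$ with $z'\in B$. Modify the real run of $\pi$ as follows: whenever $z$ is rounded, redraw the state from $z'$ with probability $\delta$. The conditional law of the state is then always the current node, so the modified run is the discretized run. There are at most $\tau$ roundings before the real run ends. Hence the two runs differ with probability at most $\delta E\tau\le\delta J^*(x)$.

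Follow $\pi$ for $T$ steps and then act optimally in the discretized problem. The cost from the starting node is at most

$$J^*(x)+\delta J^*(x)(cT+H)+H\,P(\tau>T), \tag{2}$$

where $\tau$ refers to the real run of $\pi$. Let $T_0=\lceil2D\rceil\le3D$. Applying Markov's inequality at each multiple of $T_0$ gives $P(\tau>lT_0)\le2^{-l}J^*(x)/D$ for $l\ge1$.

First take $T=T_0$ and let $x$ be a node of value $H$. Then (2) gives $H\le\frac{11}8D+\frac58H$, so $H\le4D$.

Next take $T=\lceil\lambda\rceil T_0$ and any $x$. Now $P(\tau>T)\le\delta J^*(x)$, so (2) is at most $J^*(x)\,(1+cD\delta(3\lambda+11))$. The claim follows because $\lambda\ge3$. □

**Corollary 4** *Under the assumptions of Lemma 3, every policy graph is proper and*

$$C(x)\le\frac{1+7cD\delta\lambda}{1-4D\delta}\,J^*(x).$$

*Moreover, for a sequence of grids on $n$ states the following are equivalent:*

*(a) the deficits tend to zero;*

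*(b) for every $K$, all sufficiently late grids give only proper graphs on the problems with $cD\le K$;*

*(c) for every $K$, $C(x)/J^*(x)\to1$ uniformly over those problems, their graphs, and $x$.*

*Proof:* The bound combines Theorem 2(i) with Lemma 3, and it shows that (a) implies (c). Finite cost implies properness, so (c) implies (b). If (a) fails, there is $K>1$ such that infinitely many grids have $\delta>1/K$. Theorem 2(ii) with $H=K$ then contradicts (b). □

In Theorem 2(ii) the problem depends on the grid. Strong robustness fixes the problem first, so one might hope that a well-chosen metric still gives a guarantee for each fixed problem. The following example rules this out.

**Example:** An object lies in box 1 or box 2. There is a listening phase and a search phase, and the phase is observed. This gives four states besides the goal. The controls `look1` and `look2` both cost 1.

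During listening the control has no effect. With probability 1/2 the search begins, and otherwise the agent hears a hint that names the correct box with probability 3/4. During the search, looking in the correct box reaches the goal with probability 1/4, and there is no other information. The initial belief $x_0$ is the listening phase with both boxes equally likely.

Write $s$ for the probability of box 1. A failed `look2` changes $s$ to $F(s)=4s/(3+s)$. At search nodes $4\le\tilde J\le8$, since no look succeeds with probability above 1/4 and looking in the likelier box succeeds with probability at least 1/8.

Call a nonempty set $Y$ of search nodes a *trap* if $0<s\le1/10$ on $Y$ and $\eta(F(Y))\subseteq Y$. On a trap, repeating `look2` costs at most $40/9$, while starting with `look1` costs at least $1+4\cdot\frac{39}{40}=4.9$. So every policy graph applies only `look2` there. If the object is in box 1, it is never found.

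For instance, round each $s\in(0,1)$ to the nearest of $1/L,\dots,(L-1)/L$, with $L\ge10$ even. Then $\{1/L\}$ is a trap, because $F(1/L)<3/(2L)$. A hint for box 2 at least halves any $s\le1/2$, so it takes numerator $k$ to at most $\lceil k/2\rceil$. Enough wrong hints lead to the trap. Hence $C(x_0)=\infty$ for every such $L$. □

A metric on $B$ is *admissible* if it is totally bounded and beliefs with different supports are at distance at least some $d_0>0$. These properties ensure that fine nearest-point grids exist and preserve supports. Bonet's $\rho$, which is the $L_1$ distance within a support and 2 across supports, is admissible. The *mesh* of a grid is the supremum of the distances from $x$ to $\eta(x)$.

**Theorem 5** *For the problem in the Example and every admissible metric, there are nearest-point grids of arbitrarily small mesh on which every policy graph has $C(x_0)=\infty$.*

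*Proof:* Let $0<\epsilon<d_0/2$. Cover the search beliefs with $0<s<1$ by finitely many sets of diameter at most $\epsilon$, and keep those sets that contain arbitrarily small $s$. For some $s_0\le1/10$, the kept sets cover $0<s\le2s_0$. Choose $K$ with $1/(1+3^K)\le s_0$.

Let $Y$ consist of the search belief $1/(1+3^K)$ and one belief with $s\le s_0$ from each kept set. Since $F(s)\le2s$, every point of $F(Y)$ is within $\epsilon$ of $Y$.

The grid consists of $Y$, the listening beliefs $1/(1+3^k)$ for $0\le k\le K$, and a finite $\epsilon$-dense subset of the beliefs at distance more than $\epsilon$ from $F(Y)$. Its mesh is at most $2\epsilon$. Any nearest-point projection therefore preserves supports. It also fixes the nodes and maps $F(Y)$ into $Y$, so $Y$ is a trap.

With positive probability the object is in box 1, the first $K$ steps give hints for box 2, and the search then begins. The graph enters $Y$ and never reaches the goal. □

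Traps are also common when the nodes are not chosen adversarially.

**Theorem 6** *In the Example, take as search nodes in $0<s<1$ a sample of $N$ independent uniform points, and round to the nearest one. The probability that a policy graph reaches the goal almost surely from every search belief tends, as $N\to\infty$, to*

$$\prod_{k\ge1}\big(1-(3/5)^k\big)^2\approx0.02,$$

*however ties between optimal controls are broken.*

*Proof:* Let the nodes be $s_1<\dots<s_N$, and suppose that the object is in box 1. The graph misses it with positive probability only if its sequence of failed looks eventually consists of `look2` alone. Since $\eta(F(s_k))\ge s_k$, that sequence ends at a *fixed* node, one with $\eta(F(s_k))=s_k$. Its value $4/(1-s_k)$ is at most 8, so $s_k\le1/2$. Conversely, a fixed node with $s_k\le1/10$ is a trap.

For $k<N$, up to a null event, $s_k$ is fixed exactly when $2F(s_k)<s_k+s_{k+1}$, that is, when

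$$R_k:=\frac{s_k}{s_{k+1}}<\frac{3+s_k}{5-s_k}.$$

The ratios $R_k$ are independent, with $P(R_k\le r)=r^k$ (Rényi, 1953). For $s_k\le1/2$ the right side is at most $7/9$. So a fixed node with $s_k\le1/2$ and $k>K$ has probability at most $2^{-N}+\sum_{k>K}(7/9)^k$. For $k\le K$ we have $s_k\to0$ in probability. Up to an event of vanishing probability, such a node is then fixed, and a trap, exactly when $R_k<3/5$.

Box 2 is symmetric. Write the $N+1$ spacings as normalized independent exponential variables. For $N>2K$, the first $K$ ratios at the two ends depend on disjoint sets of these variables, so they are independent. Let $N\to\infty$ and then $K\to\infty$. □

## 4. Optimal Grids

Theorem 2 turns the design of safe grids into a covering problem. Let $\Sigma$ be the simplex of distributions on $m\ge2$ states, and let $\vartheta_d$ be the least density of a covering of $\mathbb R^d$ by translates of a $d$-dimensional simplex.

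**Theorem 7** *Let $H>1$. Among grids with safe horizon at least $H$, let $N_m(H)$ be the least number of nodes having a given support of size $m$. Then $N_m(H)$ is the least number of translates of $-\Sigma/(H-1)$ that cover $\Sigma$. In particular,*

$$N_m(H)\ge(H-1)^{m-1},\qquad \lim_{H\to\infty}\frac{N_m(H)}{H^{m-1}}=\vartheta_{m-1}.$$

*Proof:* By Theorem 2, we need $\delta\le1/H$. Thus $x$ may be rounded to $y$ exactly when $x\le w$, where $w=yH/(H-1)$. The coordinates of $w$ sum to $1+1/(H-1)$, so

$$\Big\{x:\ \textstyle\sum_ix(i)=1,\ x\le w\Big\}=w-\Sigma/(H-1).$$

A safe grid therefore covers the relative interior of $\Sigma$ by finitely many closed translates, and hence covers $\Sigma$.

Conversely, consider a covering by translates in the hyperplane of $\Sigma$. A translate that meets the relative interior has $w>0$, so it defines a node with the required support. Round each interior $x$ to a node whose translate contains it.

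Comparing volumes gives the lower bound. The limit is the standard description of covering density by the number of small translates needed to cover a convex body (Rogers, 1964). □

It is known that $\vartheta_1=1$, that $\vartheta_2=3/2$ (Januszewski, 2010), and that $\vartheta_d=O(d\log d)$ (Rogers, 1964). The lower bound also holds in terms of true costs. If a grid gives only proper graphs on all unit-cost problems with $J^*\le D$, then $\delta\le1/D$ by Theorem 2(ii), so it has at least $(D-1)^{n-1}$ nodes.

Bonet's discretization with $L$ levels takes $\eta(x)(i)$ proportional to the integer $k_i$ nearest to $1+Lx(i)$, for $i$ in the support of $x$.

**Corollary 8** *This discretization has safe horizon at least $H_L=1+2L/(3n)$. If $L\ge12ncD$, all its policy graphs are proper, and for a fixed problem*

$$\sup_x\,C(x)/J^*(x)=1+O\big((\log L)/L\big).$$

*For $H_L\ge2$, its number of full-support nodes is at most $2^{O(n)}N_n(H_L)$.*

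*Proof:* We have $Lx(i)+\frac12\le k_i\le Lx(i)+\frac32$. Thus $\eta(x)\ge Lx/(L+3n/2)$, so $\delta\le1/H_L$. Apply Theorem 2 and Corollary 4.

For full support, $\sum_ik_i$ takes at most $n+1$ values, none above $3nH_L/2$. There are therefore at most $(n+1)(3nH_L/2)^{n-1}/(n-1)!=2^{O(n)}H_L^{n-1}$ nodes. Compare this with Theorem 7. □

## 5. Randomized Projections

We now let $\eta(x)$ be a random node with the same support as $x$, drawn afresh at every step. The same rule is used in the discretized problem and in execution. We say that the *mean deficit* is at most $\delta$ if $\bar x:=E\,\eta(x)\ge(1-\delta)x$ for all $x$.

Lemma 3 remains true for the mean deficit, with $E\tilde J(\eta(x))$ in place of $\tilde J(\eta(x))$. In its coupling, write $\bar z=(1-\delta)z+\delta z'$ and redraw the state as before. Given the resulting state $j$, choose node $y$ with probability $P(\eta(z)=y)\,y(j)/\bar z(j)$. The node then has the correct law, and the state has conditional law $y$. Since $\pi$ ignores the nodes, the rest of the proof is unchanged.

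### 5.1 Reaching the Goal

Lemma 1 fails for the mean deficit, but the guarantee of properness survives.

**Theorem 9** *If the mean deficit is at most $\delta$, $\tilde J\le H$ and $\delta H<1$, then every policy graph is proper. Consequently, for every $K\ge1$ there is a randomized grid with $n2^{n-1}$ nodes whose graphs are proper on all problems with $cD\le K$.*

*Proof:* The real execution is a finite Markov chain on pairs $(y,i)$ with $y(i)>0$. Let $T_y$ be the set of states $i$ such that the goal is unreachable from $(y,i)$, and put $\phi(y)=y(T_y)$. It suffices to show that $\phi=0$.

Let $u=\mu(y)$, and let $T^o$ be the set of successors of $T_y$ under $M_{u,o}$. Then $T^o\subseteq T_{y'}$ for every node $y'$ that can follow $o$. No state of $T_y$ moves to the goal, so

$$\sum_op(y,u,o)\,E\,\phi(\eta(y_u^o))\ge(1-\delta)\sum_o(yM_{u,o})(T^o)\ge(1-\delta)\phi(y).$$

Iterating and using $\phi\le1$ gives $\tilde P(\tau>k)\ge(1-\delta)^k\phi(y)$ from node $y$. Inequality (1) still holds, and gives $\tilde P(\tau>k)\le H(1-1/H)^k$. Since $\delta<1/H$, we conclude that $\phi(y)=0$.

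For the second claim, let $\delta=1/(8K)$. Draw a state $i$ from $x$. Return the belief that puts mass $1-\delta$ on $i$ and spreads mass $\delta$ uniformly over the support of $x$. There is one node for each support and each of its members, and the mean deficit is at most $\delta$. Lemma 3 gives $\tilde J\le4K$, so the first claim applies. □

### 5.2 Near-Optimal Cost

Theorem 9 gives no useful bound on cost. We obtain one by keeping Bonet's added one and rounding the counts at random to perfect squares. Unbiased rounding is a known remedy for stagnation in floating-point arithmetic (Connolly, Higham, & Mary, 2021), and the inverse-moment estimate below imitates the classical one for Laplace's add-one estimator.

**Algorithm 1:** Rounding to squares.

```
Input:  a belief x and a positive integer L.
Result: a random node y with the same support as x.
begin
    for each i in the support of x, independently do
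        a ← L·x(i);   j ← floor(sqrt(a));
        k(i) ← (j+1)² with probability (a − j²)/(2j+1), otherwise j²;
    end
    return y with y(i) proportional to 1 + k(i) on the support;
end
```

**Theorem 10** *For fixed $n$, Algorithm 1 has $O(L^{(n-1)/2})$ nodes. If $L\ge20ncD$, every policy graph satisfies*

$$C(x)\le J^*(x)+O\big(cD\sqrt{nD/L}\big),$$

*where the implied constant in the cost bound is absolute.*

*Proof:* The vector $(\sqrt{k(i)})_i$ is an integer point within distance $\sqrt n$ of the sphere of radius $\sqrt L$. This bounds the number of nodes.

Fix $i$ and put $b=j^2+j+1$. We have $Ek(i)=a$ and $(j^2+1)((j+1)^2+1)=b^2+1$. Therefore

$$E\frac1{1+k(i)}=\frac{2b-a}{b^2+1}\le\frac1a .$$

Let $\kappa=n/L$. By independence of the counts,

$$E\frac{x(i)}{y(i)}\le\frac aL\Big(1+\frac{L-a+n-1}{a}\Big)\le1+\kappa. \tag{3}$$

By Jensen's inequality the mean deficit is at most $\kappa$. Lemma 3 then gives $\tilde J\le4D$ and $E\tilde J(\eta(x))\le J^*(x)+O(cD\sqrt{D\kappa})$.

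It remains to compare the real cost with the discretized cost. In the real execution, let $i_l$ be the state at step $l$, and let $x_l$ be the belief that is rounded to $y_l$. Let $g_k$ be the cost of step $k$, which is zero after termination. Put

$$\Lambda_k=\prod_{l\le k,\ l<\tau}\frac{x_l(i_l)}{y_l(i_l)}.$$

The rounding does not see the state, so (3) gives $E\Lambda_k\le e^{\kappa(k+1)}$.

Weighting the real law by $1/\Lambda_k$ gives the law of the discretized run up to step $k$, with the current state distributed according to the current node. This follows by induction: if the state has conditional law $x_l$ before rounding, the pair $(y,i)$ receives weight $x_l(i)\,P(\eta(x_l)=y)\,y(i)/x_l(i)=P(\eta(x_l)=y)\,y(i)$. In particular,

$$E[1/\Lambda_k]=1,\qquad \sum_kE[g_k/\Lambda_k]=E\tilde J(\eta(x)),\qquad E[g_k^2/\Lambda_k]\le c^2\tilde P(\tau>k).$$

By the Cauchy–Schwarz inequality,

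$$Eg_k-E[g_k/\Lambda_k]=E\big[g_k\Lambda_k^{-1/2}(\Lambda_k^{1/2}-\Lambda_k^{-1/2})\big]\le c\sqrt{\tilde P(\tau>k)\,(e^{\kappa(k+1)}-1)}.$$

Let $T=\lceil8D\rceil\le9D$, so that $\kappa T\le1/2$. For $lT\le k<(l+1)T$, repeated use of Markov's inequality gives $\tilde P(\tau>k)\le2^{-l}$. In the same range, $e^{\kappa(k+1)}-1\le\kappa T(l+1)e^{(l+1)/2}$. Summing over $k$,

$$C(x)-E\tilde J(\eta(x))\le cT\sqrt{\kappa T}\sum_{l\ge0}\sqrt{(l+1)\,e^{(l+1)/2}\,2^{-l}} .$$

The series converges because $e^{1/2}<2$. □

Thus, for fixed $n$, $c$ and $\epsilon$, one randomized grid with $O(D^{(n-1)/2})$ nodes loses at most $\epsilon D$ on every problem with $J^*\le D$. A deterministic grid needs $(D-1)^{n-1}$ nodes merely to keep all those costs finite.

## 6. Conclusions

We have determined which grids produce policy graphs that are safe to execute. On the mathematical side, the safe horizon of any grid is the reciprocal of its deficit. A sequence of grids is uniformly near-optimal exactly when its deficits vanish. No admissible metric gives such a guarantee, even on one fixed problem.

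On the algorithmic side, Bonet's discretization meets this condition, has explicit bounds on its real cost, and has optimal size up to a factor that depends only on the number of states. Random rounding halves the exponent of that size, and removes the dependence on the horizon if only properness is required.

Some questions remain open. We have not shown that the exponent $(n-1)/2$ in Theorem 10 is optimal. Our size bounds concern grids chosen before the problem, and a grid adapted to one problem may be much smaller. Finally, we assumed that the goal is observed, and we have not extended the results to goals that the agent must infer.

## References

Bertsekas, D. (1995). *Dynamic Programming and Optimal Control*. Athena Scientific.

Bonet, B. (n.d.). New grid-based algorithms for Partially Observable Markov Decision Processes: Theory and practice. Manuscript, University of California, Los Angeles.

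Bonet, B., & Geffner, H. (2009). Solving POMDPs: RTDP-Bel vs. point-based algorithms. In *Proc. IJCAI*.

Bork, A., Katoen, J.-P., & Quatmann, T. (2022). Under-approximating expected total rewards in POMDPs. In *Proc. TACAS*.

Boyen, X., & Koller, D. (1998). Tractable inference for complex stochastic processes. In *Proc. UAI*.

Chatterjee, K., Chmelík, M., Gupta, R., & Kanodia, A. (2016). Optimal cost almost-sure reachability in POMDPs. *Artificial Intelligence*, *234*, 26–48.

Connolly, M., Higham, N., & Mary, T. (2021). Stochastic rounding and its probabilistic backward error analysis. *SIAM Journal on Scientific Computing*, *43*(1).

Herbster, M., & Warmuth, M. (1998). Tracking the best expert. *Machine Learning*, *32*, 151–178.

Horák, K., Bošanský, B., & Chatterjee, K. (2018). Goal-HSVI: Heuristic search value iteration for goal POMDPs. In *Proc. IJCAI*.

Januszewski, J. (2010). Covering the plane with translates of a triangle. *Discrete & Computational Geometry*, *43*, 167–178.

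Lovejoy, W. (1991). Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, *39*, 162–175.

McAllester, D., & Singh, S. (1999). Approximate planning for factored POMDPs using belief state simplification. In *Proc. UAI*.

Patek, S. (2001). On partially observed stochastic shortest path problems. In *Proc. IEEE Conference on Decision and Control*.

Pukelsheim, F., & Rieder, S. (1992). Efficient rounding of approximate designs. *Biometrika*, *79*, 763–770.

Rényi, A. (1953). On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, *4*, 191–231.

Rogers, C. A. (1964). *Packing and Covering*. Cambridge University Press.

Saldi, N., Yüksel, S., & Linder, T. (2017). Finite model approximations for partially observed Markov decision processes with discounted cost. arXiv:1710.07009.

Yu, H., & Bertsekas, D. (2004). Discretized approximations for POMDP with average cost. In *Proc. UAI*.
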